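# Static Budget Allocation for Independent Normal Designs: The Exact PCS Is Log-Concave in the Non-Best Sample Sizes at Every Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal computing budget allocation (OCBA) seeks the sample sizes that maximize the probability of correct selection (PCS). The PCS is not concave, so it is usually replaced by a bound or a decay rate that is accurate only for large budgets. We study the exact PCS of static allocations for independent normal designs with given means and variances and continuous sample sizes. We prove that, once the sample size of the best design is fixed, the PCS is strictly log-concave in all the other sample sizes jointly. This holds for any number of designs, any budget and any confidence level. The exact problem is therefore a one-parameter family of convex programs. This yields exact optimality conditions and an algorithm that approximates the global optimum to any relative accuracy with polynomially many one-dimensional integrals. For $k\to\infty$ designs with gaps and variances bounded above and below, we also find an asymptotically optimal closed-form rule for budgets of order $k\log k$ below a sharp threshold. There the optimal PCS stays positive, while that of every rule satisfying the OCBA balance equation tends to zero.

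## 1. Introduction

In ranking and selection (R&S), several system designs are simulated and the one with the best sample mean is chosen. Replications are costly, so it matters how a fixed budget $T$ is divided among the $k$ designs. Chen et al. (2000) formulated this as maximizing the PCS subject to the budget. Their OCBA rule solves a simplified problem, in which the PCS is replaced by its Bonferroni bound and $T$ tends to infinity.

Cao et al. (2023) argue that the allocation should depend on the budget. They prove that the Bonferroni bound is concave for every $T$, and they derive a budget-adaptive rule for $k\to\infty$ and $T=\mathcal O(k\log k)$. Concavity is what makes their optimality conditions sufficient. They leave true optimality as an open direction.

Small budgets are where the choice of objective matters most. There the Bonferroni bound can be negative, and the exact PCS can decrease when a sample is added (Peng et al., 2015). We show that this lack of concavity is confined to one variable, the sample size $N_b$ of the best design.

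All our results concern static allocations for independent normal designs with given parameters. The contributions are as follows.

1. For every fixed $N_b$, the logarithm of the exact PCS has a negative definite Hessian in the other $k-1$ sample sizes (Theorem 1). No condition is placed on $k$, the positive gaps, the variances, the budget or the PCS. Equalizing marginal values is thus necessary and sufficient for optimality given $N_b$ (Proposition 1).
2. In the large-scale setting of Cao et al., we find the limiting optimal PCS on both sides of a sharp budget threshold (Theorem 2). Below the threshold, it is attained by adding a common, budget-dependent shift to all gaps and sampling the best design as little as allowed.
3. We give a deterministic algorithm whose PCS is at least $e^{-\varepsilon}$ times the global optimum. The number of PCS and gradient evaluations is polynomial in $k$, $1/\varepsilon$ and the logarithm of the budget, and does not depend on the means or variances (Theorem 3).

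Examples show that Theorem 1 extends neither to $N_b$ nor to powers $N_i^\alpha$ with $0<\alpha<1$.

## 2. Related literature

Most static allocation rules optimize a surrogate; see Hong et al. (2021) for a review. Chen et al. (2000) and Cao et al. (2023) use the Bonferroni bound. Glynn and Juneja (2004) use the large-deviations rate, and Shi et al. (2024) refine it with a series expansion. Peng et al. (2015, 2018) identify the low-confidence scenario, where the correlation between comparisons makes such surrogates misleading, and propose a gradient-based policy for it.

The exact integral also arises when treatments are compared with a control. Bechhofer (1969) and Bechhofer and Turnbull (1971) study its optimization when all gaps are equal. The idea that a noisy control can help at small budgets goes back to this literature. We know of no earlier concavity theorem for the exact PCS that holds at every confidence level.

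Log-concavity of the PCS in the *means* follows from Prékopa (1973). Sample sizes act by dilation, and the closest general result is the (B)-theorem of Cordero-Erausquin et al. (2004) for symmetric convex sets; see Milman et al. (2026) for recent extensions. That theorem fails without symmetry (Nayar and Tkocz, 2013), and the correct-selection region is not symmetric. Our proof starts from the $L^2$ method behind the (B)-theorem and the inequality of Brascamp and Lieb (1976). The new step is a decomposition that handles designs nearly tied with the best.

Sequential procedures that estimate the parameters raise separate issues, and need not inherit the performance of their static target (Wu and Zhou, 2018; Li and Wan, 2026). We make no claim about them.

Section 3 states the problem and Section 4 presents the results. Section 5 gives examples and Section 6 concludes. Proofs are in the appendices.

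## 3. Problem formulation

We use the following notation.

| Symbol | Meaning |
|---|---|
| $k\ge3$, $\mathcal K=\{1,\dots,k\}$ | Number and set of designs |
| $\mu_i$, $\sigma_i^2>0$ | Mean and variance of design $i$ |
| $b$, $\mathcal K'=\mathcal K\setminus\{b\}$ | Unique design with the smallest mean, and the others |
| $\delta_i=\mu_i-\mu_b>0$ | Gap of design $i\in\mathcal K'$ |
| $I_i=\sigma_i^2/\delta_i^2$ | Noise-to-signal ratio of design $i\in\mathcal K'$ |
| $N_i$, $L_i>0$ | Sample size of design $i$ and its lower bound |
| $T>\sum_iL_i$ | Budget |
| $\phi$, $\Phi$ | Standard normal density and distribution function |

Sample sizes are continuous variables. The sample means $\hat\mu_i\sim N(\mu_i,\sigma_i^2/N_i)$ are independent, and the smallest is selected. Conditioning on $U=\mu_b-\hat\mu_b\sim N(0,\sigma_b^2/N_b)$ gives

$$
\mathrm{PCS}(N)=\mathbb E\,S(U),\qquad S(u)=\prod_{i\in\mathcal K'}\Phi\Big(\frac{\sqrt{N_i}\,(\delta_i+u)}{\sigma_i}\Big).\tag{1}
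$$

The allocation problem is

$$
\text{Problem }\mathcal P:\qquad \max\ \mathrm{PCS}(N)\quad\text{s.t.}\quad\sum_{i\in\mathcal K}N_i=T,\qquad N_i\ge L_i\quad(i\in\mathcal K).
$$

Let $\mathrm{PCS}^*$ be its value. Problem $\mathcal P(n)$ adds the constraint $N_b=n$, and its value is $V(n)$.

The rules of Chen et al., Glynn and Juneja, and Cao et al. all satisfy the balance equation

$$
\frac{N_b^2}{\sigma_b^2}=\sum_{i\in\mathcal K'}\frac{N_i^2}{\sigma_i^2}.\tag{2}
$$

The OCBA rule is (2) together with $N_i\propto I_i$ on $\mathcal K'$.

## 4. Budget allocation strategy

Section 4.1 establishes log-concavity and the optimality conditions. Section 4.2 treats large-scale problems, and Section 4.3 gives the algorithm. From now on, sums and products run over $\mathcal K'$.

### 4.1. Optimal computing budget allocation with the exact PCS

Fix an allocation and standardize $U$ to $y=\sqrt{N_b}\,U/\sigma_b$. Put

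$$
d_i=\frac{\sqrt{N_b}\,\delta_i}{\sigma_b},\qquad t_i=\frac{\sigma_b\sqrt{N_i}}{\sigma_i\sqrt{N_b}},\qquad x_i=d_i+y,\qquad z_i=t_ix_i .
$$

Given a correct selection, $y$ has density $\rho(y)=\phi(y)\prod_i\Phi(z_i)/\mathrm{PCS}$. We write $\mathsf E$ and $\mathsf{Var}$ for moments under $\rho$.

Let $r=\phi/\Phi$ and $m(z)=z+r(z)$. Define the following functions of $y$:

$$
g_i=t_ir(z_i),\qquad a_i=-g_i'=t_im(z_i)g_i,\qquad s_i=(1+t_i^2)x_i,\qquad Y_i=d_i+\sum_{j\ne i}g_j .
$$

The functions $g_i$, $a_i$ and $Y_i$ are positive. For a function $w$ of $y$, let

$$
\mathcal Dw=\frac{(w\rho)'}{\rho}=w'+\Big(\sum_ig_i-y\Big)w .
$$

Call a smooth function *tame* if it and all its derivatives grow at most polynomially.

**Lemma 1.** *For $i\in\mathcal K'$,*

$$
M_i:=\frac{\partial\log\mathrm{PCS}}{\partial N_i}=\frac{\mathsf E[x_ig_i]}{2N_i}>0 .
$$

*For $c\in\mathbb R^{k-1}$, let $H(c)$ be the second derivative of $\log\mathrm{PCS}$ at $\epsilon=0$ along $N_i(1+\epsilon c_i)$, with $N_b$ fixed. Then*

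$$
4H(c)=\mathsf{Var}(f)-\sum_ic_i^2\,\mathsf E[x_ig_i+x_i^2a_i],\qquad f=\sum_ic_ix_ig_i .\tag{3}
$$

*Proof:* See Appendix B.1.

To bound the variance we use a standard dual form of the $L^2$ method. With $p=0$ it is a form of the Brascamp–Lieb inequality.

**Lemma 2.** *If $f'=\mathcal Dp+q_0+\sum_iq_i$ with all functions tame, then*

$$
\mathsf{Var}(f)\le\mathsf E\Big[p^2+q_0^2+\sum_i\frac{q_i^2}{a_i}\Big].
$$

*Proof:* See Appendix B.2.

The choice $p=0$ is not enough. With one competitor and zero gap, the PCS equals $1/2$ for all sample sizes, so (3) vanishes and no loss can be afforded. We therefore divide the designs into two classes. For $i\ne j$, put

$$
\bar z_i=\frac{\mathsf E[g_iz_i]}{\mathsf E g_i},\qquad \omega_{ij}=\mathsf E[g_ig_j],\qquad A_{ij}=\Big(\frac{\mathsf E[g_ig_j\,m(z_i)^2]}{\omega_{ij}}\Big)^{1/2},\qquad X_{ij}=t_it_jA_{ij}A_{ji}.
$$

The Cauchy–Schwarz inequality gives

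$$
\mathsf E[a_ia_j]\le X_{ij}\,\omega_{ij}.\tag{4}
$$

The number $\bar z_i$ is the average number of standard errors by which design $i$ is underestimated when it ties with the best design for first place. Call design $i$ *close* if $\bar z_i\le9/20$, and *separated* otherwise.

**Lemma 3.** *If design $i$ is separated, then $\mathsf E[3x_ig_i-g_i^2/a_i]>0$. If it is close, then $A_{ij}\le5/4$ for all $j\ne i$, and*

$$
\frac{\bar z_i^2}{4}\sum_{j\ne i}\mathsf E\big[g_ig_j\mathbf 1\{z_i<-1\}\big]\le\frac{t_i^2}{16}\,\mathsf E[g_iY_i].\tag{5}
$$

*Proof:* See Appendix B.3.

The next lemma treats a close design. It leaves a surplus for each of the other designs, and that surplus can be taken in either of two forms.

**Lemma 4.** *Let design $i$ be close, and partition $\mathcal K'\setminus\{i\}$ into any two sets $\mathcal S_i$ and $\mathcal H_i$. There are tame functions $p_i,q_i$ with $0\le p_i\le a_i$ such that $(s_ig_i)'=\mathcal Dp_i+g_i+q_i$ and*

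$$
\Delta_i:=\mathsf E\big[(1+t_i^2)s_ig_i+s_i^2a_i\big]-\mathsf E\Big[p_i^2+g_i^2+\frac{q_i^2}{a_i}\Big]>\sum_{j\ne i}\omega_{ij}R_{ij},
$$

*where*

$$
R_{ij}=\begin{cases}1+\frac{63}{16}t_i^2-X_{ij},& j\in\mathcal S_i,\\[2pt] t_i^2\big(A_{ij}^2+\frac{11}{8}\big),& j\in\mathcal H_i.\end{cases}
$$

*Proof:* See Appendix B.4.

With suitable partitions, these surpluses cover all cross terms between close designs. This gives the main result.

**Theorem 1.** *Consider any independent normal designs with a unique best, and any fixed $N_b>0$. The function $(N_i)_{i\in\mathcal K'}\mapsto\log\mathrm{PCS}(N)$ is strictly increasing in each coordinate, and its Hessian is negative definite throughout $(0,\infty)^{k-1}$.*

*Proof:* See Appendix C.1.

**Proposition 1.**

*(i) Let $L_b\le n<T-\sum_iL_i$. Problem $\mathcal P(n)$ has a unique solution. It is the only feasible allocation for which some $\lambda$ satisfies*

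$$
M_i\le\lambda\ \text{ for all } i\in\mathcal K',\qquad M_i=\lambda\ \text{ whenever } N_i>L_i .
$$

*(ii) Every solution of Problem $\mathcal P$ has $N_b=L_b$ or $N_b^2/\sigma_b^2<\sum_iN_i^2/\sigma_i^2$.*

*Proof:* See Appendix C.2.

Thus, unless its lower bound binds, the best design receives strictly less than (2) prescribes at every finite budget.

**Remark 1.** Theorem 1 concerns the objective alone, so it also applies with unequal sampling costs or other convex constraints. Under a flat prior with known variances, the posterior probability that the observed best is best also has the form (1), with the observed gaps in place of $\delta_i$.

### 4.2. Budget-adaptive allocation rule

We now adopt the large-scale setting of Cao et al. (2023).

**Assumption 1.** *As $k\to\infty$, all gaps and variances stay in a fixed compact subset of $(0,\infty)$, and all lower bounds equal a fixed $n_0>0$.*

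Let $\tau_k=T/(2\log k\sum_iI_i)$. If $\tau_k<1$, there is a unique $u_k>0$ with

$$
\sum_i\frac{\sigma_i^2}{(\delta_i+u_k)^2}=\frac{T}{2\log k}.
$$

Consider the rule

$$
N_b=n_0,\qquad N_i=\Big(1-\frac{n_0}{T}\Big)\frac{2\sigma_i^2\log k}{(\delta_i+u_k)^2},\quad i\in\mathcal K'.\tag{6}
$$

**Theorem 2.** *Let Assumption 1 hold and let $k\to\infty$.*

*(i) Suppose $0<\liminf\tau_k\le\limsup\tau_k<1$. Then $\mathrm{PCS}^*$ and the PCS of rule (6) both equal*

$$
\Phi\big(-\sqrt{n_0}\,u_k/\sigma_b\big)+o(1),
$$

*which is bounded away from zero. Every sequence of allocations of the budget that satisfies (2) has $\mathrm{PCS}\to0$.*

*(ii) Suppose $\liminf\tau_k>1$. Then $\mathrm{PCS}^*$ and the PCS of the OCBA rule both tend to one.*

*Proof:* See Appendix C.3.

Relative to OCBA, the shift $u_k$ moves effort from designs with small gaps to those with large gaps. For equal variances, this is the direction found by Cao et al. The best design is treated differently. Below the threshold it can win only through a favorable sampling error, and (2) makes such an error too rare. Note that rule (6) exploits the knowledge of $b$ that is built into Problem $\mathcal P$.

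### 4.3. Budget allocation algorithm

By Theorem 1, only $N_b$ requires a global search.

**Algorithm 1.** *Input:* the parameters of Problem $\mathcal P$ and $\varepsilon\in(0,1)$.

1. List the values $n=L_be^{j\varepsilon}$, $j=0,1,\dots$, that do not exceed $T-\sum_iL_i$.
2. For each $n$, maximize $\log\mathrm{PCS}$ in Problem $\mathcal P(n)$ to within $\varepsilon/2$ by the ellipsoid method.
3. Return the allocation with the largest PCS.

An *evaluation* is an exact computation of the PCS and all $M_i$ at one allocation. It consists of $k$ one-dimensional integrals.

**Theorem 3.** *For every instance of Problem $\mathcal P$, Algorithm 1 returns a feasible allocation with $\mathrm{PCS}\ge e^{-\varepsilon}\,\mathrm{PCS}^*$. The number of evaluations is at most an absolute constant times*

$$
\Big(1+\frac1\varepsilon\log\frac{T}{L_b}\Big)\,k^2\log\frac k\varepsilon .
$$

*Proof:* See Appendix C.4.

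**Remark 2.** Suppose $T$ and the lower bounds are integers. Round each grid value up in Step 1, and round the returned $N_i$ up. The same proof, with the monotonicity in Theorem 1, gives at least $e^{-\varepsilon}$ times the optimal PCS among integer allocations, using fewer than $k-1$ extra replications.

## 5. Examples

These examples are computed analytically; no simulation experiments were run.

*Example 1 (the search over $N_b$ is needed).* Take $k=3$, lower bounds equal to one, and $\sigma_b^2=\sqrt T$. Give both competitors variance $T/2$ and gap $\delta$, where $\Phi(\delta)^2=1/2$, so that $\delta\approx0.545$. By Proposition 1(i) and symmetry, they receive equal sample sizes. Hence, for a standard normal $Z$,

$$
V(n)=\mathbb E\,\Phi\Big(\sqrt{1-n/T}\,\big(\delta+T^{1/4}n^{-1/2}Z\big)\Big)^2 .
$$

As $T\to\infty$, both $V(1)$ and $V(T^{3/4})$ tend to $1/2$. Meanwhile $V(\sqrt T)$ tends to a bivariate normal probability with correlation $1/2$. With $h=\delta/\sqrt2$, it equals

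$$
\Phi(h)^2+\int_0^{1/2}\frac{e^{-h^2/(1+\theta)}}{2\pi\sqrt{1-\theta^2}}\,d\theta\le\Phi(h)^2+\frac{e^{-2h^2/3}}{12}<0.499 .
$$

So for large $T$, the function $V$ has at least two local maxima, and the PCS is not even quasi-concave in all $k$ sample sizes.

*Example 2 (the linear scale is critical).* Take two competitors with zero gaps and $t_i^2=n$, so that $n$ is proportional to their sample sizes. Then

$$
\log\mathrm{PCS}=\log\Big(\frac14+\frac1{2\pi}\arcsin\frac{n}{1+n}\Big).
$$

This is smooth with positive slope at $n=0$. For $0<\alpha<1$, it therefore has a positive second derivative in $n^\alpha$ near zero. By continuity, concavity in the variables $N_i^\alpha$ also fails for small positive gaps.

*Example 3 (large-scale slippage).* With a common gap $\delta$ and a common variance $\sigma^2$, we have $u_k=\delta(\tau_k^{-1/2}-1)$. For $\delta/\sigma=0.1$, $n_0=3$ and $\tau_k=1/4$, the optimal PCS tends to $\Phi(-0.1\sqrt3)\approx0.43$. Under any rule satisfying (2), the PCS tends to zero.

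## 6. Conclusion

For static allocation among independent normal designs, the exact PCS is log-concave in all sample sizes except that of the best design. The original OCBA problem can therefore be solved globally, to any relative accuracy, at any budget. Its solution differs from the Bonferroni-based rules in how it treats the best design, and in large problems with small budgets the difference decides whether the PCS vanishes.

Two questions remain open. One is whether $V$ is unimodal on the set where it exceeds $1/2$. The other is how a sequential procedure performs when it solves the exact problem with estimated parameters at each stage.

## Appendix A. Preliminaries

**Mills ratio.** We have $r'=-rm$. Put $v=m'=1-rm$, so that $v'=r(m^2-v)$. Sampford (1953) proved that $-1<r'<0$ and $r''>0$ on the real line. Hence

$$
m>0,\qquad 0<v<1,\qquad v<m^2,\qquad v'\le rm^2\le m,\qquad m^2=1-v+zm.\tag{A.1}
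$$

The third and fifth relations give $2m^2-zm-1>0$, and therefore

$$
\frac1{m(z)}<\frac{\sqrt{z^2+8}-z}{2}.\tag{A.2}
$$

In particular, $m(z)>1/2$ for $z\ge-1$. The functions $r$, $m$ and $1/m$ are tame.

**Integration by parts.** Since $\rho$ is bounded by a multiple of $\phi$, we have $\mathsf E[\psi\,\mathcal Dw]=-\mathsf E[\psi'w]$ for tame $\psi$ and $w$.

When a design $i$ is fixed, we drop its index and write $m,v$ for $m(z),v(z)$. Then $a=g(t^2x+g)$ and $(a/g)'=t^2-a$. It follows that

$$
\mathcal Dg=g(Y-s),\qquad \mathcal Da=a(Y-s)+g(t^2-a).\tag{A.3}
$$

Let $\mathsf E_i\psi=\mathsf E[g\psi]/\mathsf Eg$. The first identity in (A.3) gives $\mathsf E_i[s\psi]=\mathsf E_i[Y\psi+\psi']$. Since $s=(1+t^2)z/t$, taking $\psi=1$ yields

$$
\mathsf E[gs]=\mathsf E[gY],\qquad \bar z=\frac{t}{1+t^2}\,\mathsf E_iY>0.\tag{A.4}
$$

We also use Chebyshev's association inequality: an increasing and a decreasing function of $y$ have nonpositive covariance. Since $Y$ is decreasing, every increasing tame function $F$ satisfies

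$$
\mathsf E_i[zF(z)]=\frac{t}{1+t^2}\,\mathsf E_i[YF(z)+tF'(z)]\le\bar z\,\mathsf E_iF(z)+\mathsf E_iF'(z).\tag{A.5}
$$

## Appendix B. Proof of Lemmas

### B.1. Proof of Lemma 1

Let $\ell(\epsilon,y)=\sum_i\log\Phi(z_i\sqrt{1+\epsilon c_i})$. At $\epsilon=0$,

$$
\partial_\epsilon\ell=\frac f2,\qquad \partial_\epsilon^2\ell=-\frac14\sum_ic_i^2(x_ig_i+x_i^2a_i).
$$

The first two derivatives of $\log\int e^{\ell}\phi\,dy$ are $\mathsf E\,\partial_\epsilon\ell$ and $\mathsf E\,\partial_\epsilon^2\ell+\mathsf{Var}(\partial_\epsilon\ell)$. This proves both formulas. Positivity of $M_i$ follows from (A.4). ∎

### B.2. Proof of Lemma 2

Let $\xi(y)=\rho(y)^{-1}\int_y^\infty(f-\mathsf Ef)\rho$, so that $\mathcal D\xi=-(f-\mathsf Ef)$. Since $(-\log\rho)''=1+\sum_ia_i\ge1$, we have $\rho(y+u)\le\rho(y)e^{-u^2/2}$ whenever $u$ points away from the mode. Thus $\xi$ has polynomial growth, and its differential equation shows that it is tame.

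Using $(\mathcal D\xi)'=\mathcal D(\xi')-(1+\sum_ia_i)\xi$ and integrating by parts twice,

$$
\mathsf{Var}(f)=\mathsf E(\mathcal D\xi)^2=\mathsf E\Big[\xi'^2+\xi^2+\sum_ia_i\xi^2\Big].
$$

On the other hand,

$$
\mathsf{Var}(f)=\mathsf E[\xi f']=\mathsf E\Big[-\xi'p+\xi q_0+\sum_i\xi q_i\Big].
$$

By the Cauchy–Schwarz inequality and the previous display, the right side is at most $\mathsf{Var}(f)^{1/2}\,\big(\mathsf E[p^2+q_0^2+\sum_iq_i^2/a_i]\big)^{1/2}$. ∎

### B.3. Proof of Lemma 3

*Separated designs.* Taking $F(z)=z$ in (A.5) gives $\mathsf E_iz^2\le\bar z^2+1$. By (A.2) and Jensen's inequality,

$$
\mathsf E_i[1/m]<\tfrac12\big(\sqrt{\bar z^2+9}-\bar z\big)<3\bar z .
$$

The last step is equivalent to $48\bar z^2>9$, which holds for $\bar z>9/20$. Hence

$$
\mathsf E[3xg-g^2/a]=t^{-1}(\mathsf Eg)\,\mathsf E_i[3z-1/m]>0 .
$$

*Close designs.* Taking $F=m$ in (A.5) and using $m^2=1-v+zm$ gives

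$$
\mathsf E_im^2\le1+\bar z\,\mathsf E_im\le1+\tfrac9{20}(\mathsf E_im^2)^{1/2}.
$$

Therefore $\mathsf E_im^2\le25/16$. Since $m^2$ increases in $y$ and $g_j$ decreases, we get $A_{ij}^2=\mathsf E_i[g_jm^2]/\mathsf E_ig_j\le25/16$.

To prove (5), write $g\rho=\varphi\,W$ with $W=\prod_{j\ne i}\Phi(z_j)$. The function $W$ is increasing, and $W'=W\sum_{j\ne i}g_j$. The function $\varphi$ is proportional to a normal density in $y$ with variance $1/(1+t^2)$, whose mode lies where $z=td/(1+t^2)>0$.

Let $y_0$ be the point where $z=-1$. It lies at least $\zeta=\sqrt{1+t^2}/t$ standard deviations below that mode. Therefore

$$
\frac{\sum_{j\ne i}\mathsf E[gg_j\mathbf 1\{z<-1\}]}{\mathsf Eg}
=\frac{\int_{-\infty}^{y_0}\varphi W'}{\int\varphi W}
\le\frac{\varphi(y_0)W(y_0)}{W(y_0)\int_{y_0}^\infty\varphi}
\le\sqrt{1+t^2}\;r(\zeta)\le\frac t2 .
$$

The last step uses $\zeta r(\zeta)\le2\zeta\phi(\zeta)\le2\phi(1)<1/2$. By (A.4), $\bar z\,\mathsf Eg\le t\,\mathsf E[gY]$. So the left side of (5) is at most $\bar zt^2\,\mathsf E[gY]/8$, and $\bar z/8<1/16$. ∎

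### B.4. Proof of Lemma 4

Write $G_{\mathcal S}$ and $G_{\mathcal H}$ for the sums of $g_j$ over the two sets, and $D_{\mathcal S}$ and $D_{\mathcal H}$ for the sums of $a_j$. Put $D=D_{\mathcal S}+D_{\mathcal H}$, so that $Y'=-D$.

*Step 1: an exact identity.* By (A.3),

$$
(sg)'=\mathcal Da+g+a(g-Y).\tag{B.1}
$$

Using (A.3) again, together with $(1+t^2)a=t^2sg+(1+t^2)g^2$, we find

$$
\mathcal D\big[a(g-s-Y)\big]=s^2a-a^2-g^2-a(g-Y)^2+aD-2t^2sg-t^2gY .
$$

The left side has mean zero. With (A.4), this gives

$$
\mathsf E\big[(1+t^2)sg+s^2a\big]-\mathsf E\big[a^2+g^2+a(g-Y)^2\big]=(1+4t^2)\,\mathsf E[gY]-\mathsf E[aD].\tag{B.2}
$$

The term $\mathsf E[aD]$ is too large if some $g_j$ is very steep. We remove the contribution of $\mathcal H$ by replacing $G_{\mathcal H}$ in (B.1) with its average.

*Step 2: construction.* Let $\psi=t/m-s$ and $K=\mathcal Da/a$. By (A.3), $K=Y+\psi-g$. Moreover $\psi-g=tv/m-s$, so (A.1) gives

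$$
(\psi-g)'\le t^2v'/m-(1+t^2)<0 .
$$

Define

$$
e=G_{\mathcal H}-\frac{\mathsf E[aG_{\mathcal H}]}{\mathsf Ea},\qquad \vartheta(y)=\frac1{a(y)\rho(y)}\int_{-\infty}^yae\rho .
$$

Then $a(1-\vartheta)\rho=\int_{-\infty}^ya(K-e)\rho$. Both $e$ and $K-e$ are nonincreasing and have mean zero under the weight $a\rho$. Both integrals are therefore nonnegative, so $0\le\vartheta\le1$. Since $\mathcal D(a\vartheta)=ae$, the function $a\vartheta$ is tame, and

$$
\mathsf E[aew]=-\mathsf E[a\vartheta w']\quad\text{for tame }w.\tag{B.3}
$$

Set

$$
p=a(1-\vartheta),\qquad q=a(g-Y+e).
$$

By (B.1), $(sg)'=\mathcal Dp+g+q$. By (B.2), $\Delta_i=(1+4t^2)\,\mathsf E[gY]-\Lambda$, where

$$
\Lambda=\mathsf E\big[aD+a^2(\vartheta^2-2\vartheta)+2ae(g-Y)+ae^2\big].
$$

*Step 3: bounding $\Lambda$.* Three applications of (B.3) give

$$
\mathsf E[ae(g-Y)]=\mathsf E[a\vartheta(a-D)],\qquad \mathsf E[ae^2]=\mathsf E[a\vartheta D_{\mathcal H}],
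$$

$$
\mathsf E[aD_{\mathcal H}]=-\mathsf E[ae']=\mathsf E[aeK]=\mathsf E[a\vartheta(D-a-\psi')].
$$

Substituting these, and using $0\le\vartheta\le1$ and (B.3) once more,

$$
\Lambda=\mathsf E[aD_{\mathcal S}]+\mathsf E\big[a\vartheta\big(-\psi'-D_{\mathcal S}-a(1-\vartheta)\big)\big]\le\mathsf E[aD_{\mathcal S}]+\mathsf E[ae\psi].
$$

Let $\bar Y=\mathsf E[aY]/\mathsf Ea$. Since $\mathsf E[aK]=0$, we have $-\mathsf E[a\psi]\le\mathsf E[aY]$. Hence $\mathsf E[ae\psi]\le\mathsf E[aG_{\mathcal H}(\psi+\bar Y)]$.

By the association inequality and (A.4),

$$
\bar Y=\mathsf E_i[mY]/\mathsf E_im\le\mathsf E_iY=(1+t^2)\bar z/t .
$$

Also $-zm\le1-m^2$ by (A.1). Consequently,

$$
a(\psi+\bar Y)\le g\big[t^2+(1+t^2)m(\bar z-z)\big]\le g\big[1+2t^2-(1+t^2)(m^2-\bar zm)\big].
$$

*Step 4: collecting terms.* We have $\mathsf E[gY]=d\,\mathsf Eg+\sum_{j\ne i}\omega_{ij}$. Step 3 and (4) therefore give

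$$
\Delta_i\ge(1+4t^2)d\,\mathsf Eg+\sum_{j\in\mathcal S}\omega_{ij}(1+4t^2-X_{ij})+\sum_{j\in\mathcal H}\Big(2t^2\omega_{ij}+(1+t^2)\,\mathsf E[gg_j(m^2-\bar zm)]\Big).
$$

We bound the last expectation in two ways. For its coefficient $t^2$, the Cauchy–Schwarz inequality and Lemma 3 give

$$
\mathsf E[gg_j(m^2-\bar zm)]\ge\omega_{ij}(A_{ij}^2-\bar zA_{ij})\ge\omega_{ij}\big(A_{ij}^2-\tfrac9{16}\big).
$$

For its coefficient $1$, recall that $m>1/2>\bar z$ when $z\ge-1$. Thus $m^2-\bar zm\ge-\frac14\bar z^2\,\mathbf 1\{z<-1\}$. By (5), these terms sum to at least

$$
-\frac{t^2}{16}\Big(d\,\mathsf Eg+\sum_{j\ne i}\omega_{ij}\Big).
$$

Since $4-\frac1{16}=\frac{63}{16}$ and $2-\frac9{16}-\frac1{16}=\frac{11}8$, we obtain

$$
\Delta_i\ge\big(1+\tfrac{63}{16}t^2\big)d\,\mathsf Eg+\sum_{j\ne i}\omega_{ij}R_{ij}.
$$

The first term is positive, which proves the lemma. ∎

## Appendix C. Proof of Theorems and the Proposition

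### C.1. Proof of Theorem 1

Monotonicity is part of Lemma 1. Fix $c\ne0$. We show that $H(c)<0$.

Let $\mathcal C$ be the set of close designs. Order it by increasing $t_i$, breaking ties arbitrarily. For $i\in\mathcal C$, let $\mathcal H_i$ consist of all separated designs and of those close designs $j$ that come after $i$ and have $X_{ij}>1$. Let $\mathcal S_i$ contain the rest.

Put $\beta_i=c_i/(1+t_i^2)$, so that $c_ix_i=\beta_is_i$. By Lemma 4,

$$
f'=\mathcal D\Big(\sum_{i\in\mathcal C}\beta_ip_i\Big)+\sum_{i\in\mathcal C}\beta_ig_i+\sum_{i\in\mathcal C}\beta_iq_i+\sum_{j\notin\mathcal C}c_j(g_j-x_ja_j).
$$

Apply Lemma 2 with $q_0=\sum_{i\in\mathcal C}\beta_ig_i$ and insert the result into (3). Since $0\le p_i\le a_i$, inequality (4) gives $0\le\mathsf E[p_ip_j]\le X_{ij}\omega_{ij}$. Hence

$$
-4H(c)\ge\sum_{j\notin\mathcal C}c_j^2\,\mathsf E\Big[3x_jg_j-\frac{g_j^2}{a_j}\Big]+\sum_{i\in\mathcal C}\beta_i^2\Delta_i-2\sum_{\{i,j\}\subset\mathcal C}|\beta_i\beta_j|\,\omega_{ij}(1+X_{ij}).
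$$

The inequalities for separated designs in Lemma 3 and for $\Delta_i$ in Lemma 4 are strict, and $R_{ij}>0$ when $j$ is separated. Since $c\ne0$,

$$
-4H(c)>\sum_{\{i,j\}\subset\mathcal C}\omega_{ij}\big[R_{ij}\beta_i^2+R_{ji}\beta_j^2-2(1+X_{ij})|\beta_i\beta_j|\big].
$$

It suffices to show, for each close pair, that $R_{ij}>0$ and $R_{ij}R_{ji}\ge(1+X)^2$, where $X=X_{ij}=X_{ji}$. Let $i$ come before $j$, so that $t_i\le t_j$. Put $\gamma=63/16$. By Lemma 3, $t_it_j\ge16X/25$.

*Case $X\le1$.* Here $R_{ij}=1-X+\gamma t_i^2>0$ and $R_{ji}=1-X+\gamma t_j^2$. Using $t_i^2+t_j^2\ge2t_it_j$,

$$
R_{ij}R_{ji}-(1+X)^2=\gamma(t_i^2+t_j^2)(1-X)+\gamma^2t_i^2t_j^2-4X\ge5X(1-X)+6X^2-4X\ge0 .
$$

*Case $X>1$.* Here $j\in\mathcal H_i$ and $i\in\mathcal S_j$. Since $A_{ij}^2\le25/16$,

$$
R_{ij}=t_i^2\big(A_{ij}^2+\tfrac{11}8\big)\ge\tfrac{47}{25}\,t_i^2A_{ij}^2>0 .
$$

Since $t_j^2\ge t_it_j\ge16X/25$,

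$$
R_{ji}=t_j^2\Big(\gamma-\frac{X-1}{t_j^2}\Big)\ge\frac{t_j^2}{16}\Big(38+\frac{25}X\Big).
$$

Finally, $t_i^2t_j^2A_{ij}^2=X^2/A_{ji}^2\ge16X^2/25$. Therefore

$$
R_{ij}R_{ji}\ge\tfrac{47}{625}(38X^2+25X)\ge2.8X^2+1.8X\ge(1+X)^2 .
$$

Thus $H(c)<0$. ∎

### C.2. Proof of Proposition 1

(i) By Theorem 1, Problem $\mathcal P(n)$ maximizes a smooth, strictly concave function over a simplex. The stated conditions are its Karush–Kuhn–Tucker conditions.

(ii) Let $M_b=\partial\log\mathrm{PCS}/\partial N_b$ and $G=\sum_ig_i$. Differentiating the density of $U$ gives $2N_bM_b=\mathsf E[1-y^2]$. From $\mathsf E[\mathcal Dy]=\mathsf E[\mathcal DG]=0$ and Lemma 1,

$$
2N_bM_b=-\mathsf E[yG]=\mathsf E\Big[\sum_ia_i-G^2\Big]=2\sum_it_i^2N_iM_i-\sum_{i\ne j}\omega_{ij}.
$$

The last sum is positive because $k\ge3$. Hence $N_b^2M_b/\sigma_b^2<\sum_iN_i^2M_i/\sigma_i^2$.

At an optimum with $N_b>L_b$, moving budget from $b$ to $i$ cannot help, so $M_b\ge M_i>0$ for all $i$. Dividing by $M_b$ proves the claim. ∎

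### C.3. Proof of Theorem 2

(i) The number $\tau_k$ is a weighted average of the terms $\delta_i^2/(\delta_i+u_k)^2$. So for large $k$, the shift $u_k$ lies in a fixed compact subset of $(0,\infty)$. Put $n_i=2\sigma_i^2\log k/(\delta_i+u_k)^2$. These numbers sum to $T$ and are uniformly of order $\log k$. In particular, (6) is feasible for large $k$.

Fix $\eta>0$ smaller than all such $u_k$. There is a constant $\kappa<1$ with $(\delta_i+u_k-\eta)/(\delta_i+u_k)\le\kappa$ for all $i$ and all large $k$.

For an arbitrary allocation of the budget, let $J=\{i:N_i\le n_i/\kappa\}$. Then $\sum_{i\notin J}n_i\le\kappa T$, so $|J|\ge c_0k$ for a constant $c_0>0$. For $i\in J$,

$$
N_i(\delta_i+u_k-\eta)^2/\sigma_i^2\le2\kappa\log k .
$$

Hence $S(u_k-\eta)\le\Phi(\sqrt{2\kappa\log k})^{c_0k}\to0$. Since $S$ is increasing, (1) gives, uniformly over allocations,

$$
\mathrm{PCS}\le\Phi\big(-\sqrt{N_b}\,(u_k-\eta)/\sigma_b\big)+o(1).\tag{C.1}
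$$

Under (6), every argument of $\Phi$ in $S(u_k+\eta)$ is eventually at least $\sqrt{2\log k}$. Thus $S(u_k+\eta)\ge1-k\,\Phi(-\sqrt{2\log k})\to1$, and

$$
\mathrm{PCS}\ge\Phi\big(-\sqrt{n_0}\,(u_k+\eta)/\sigma_b\big)-o(1).
$$

Using $N_b\ge n_0$ in (C.1) and letting $\eta\to0$ proves the first claim.

Under (2), the Cauchy–Schwarz inequality shows that $N_b$ is at least a constant times $(T-N_b)/\sqrt k$. So $N_b\to\infty$, and (C.1) gives $\mathrm{PCS}\to0$.

(ii) Under the OCBA rule, $N_b$ is of order $T/\sqrt k$. It tends to infinity, so $U\to0$ in probability. Also $N_i=(1-o(1))\,2\tau_kI_i\log k$ uniformly in $i$, so the rule is eventually feasible. For a small fixed $\eta>0$, every argument of $\Phi$ in $S(-\eta)$ is eventually at least $\sqrt{2\log k}$. Hence $S(-\eta)\to1$ and $\mathrm{PCS}\to1$. ∎

### C.4. Proof of Theorem 3

Let $N^*$ solve Problem $\mathcal P$, and let $n$ be the largest grid value not exceeding $N_b^*$. Then $n>e^{-\varepsilon}N_b^*$. The $N(0,\sigma_b^2/n)$ density is everywhere at least $\sqrt{n/N_b^*}$ times the $N(0,\sigma_b^2/N_b^*)$ density. By (1), lowering $N_b^*$ to $n$ retains at least a fraction $e^{-\varepsilon/2}$ of the PCS. Giving the freed budget to a competitor cannot hurt, by Theorem 1. Thus $V(n)\ge e^{-\varepsilon/2}\,\mathrm{PCS}^*$, and Step 2 loses at most another factor $e^{-\varepsilon/2}$.

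For the cost, we use the following guarantee for the ellipsoid method (Bubeck, 2015, Theorem 2.4). Let a convex function take values in $[-B,B]$ on a convex body in $\mathbb R^D$ that lies between balls of radii $R_0\le R_1$. After $j\ge2D^2\log(R_1/R_0)$ first-order oracle calls, the error is at most $2B(R_1/R_0)e^{-j/(2D^2)}$.

The feasible set of Problem $\mathcal P(n)$ is a single point or a regular simplex with $D=R_1/R_0=k-2$. By Theorem 1, $-\log\mathrm{PCS}$ is convex on it. The factors in (1) increase in $U$, so the association inequality gives

$$
\mathrm{PCS}\ge\prod_i\Pr(\hat\mu_b<\hat\mu_i)\ge2^{1-k}.
$$

We may therefore take $B=k$, and each inner problem needs $\mathcal O(k^2\log(k/\varepsilon))$ evaluations. The grid has at most $1+\varepsilon^{-1}\log(T/L_b)$ points. ∎
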